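# Posterior Cumulants from Marginal Fit: A Sharp Error Bound for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes methods fit a prior and then report posterior means and variances. The prior cannot be checked directly, but its marginal distribution can. Muralidharan and Najmi (2015) showed that a good marginal fit gives good posterior moments when the noise is Poisson or a continuous natural exponential family. Their bound has constants that depend on the unknown prior and a regularization bias. In the continuous case it also involves errors in derivatives of the marginal density.

We prove a bound without these features. If the marginals are within Hellinger distance $\epsilon$, the $k$th posterior cumulant can be recovered with error at most $C_k\,\epsilon(\log\log(1/\epsilon))^k$, on an explicit scale determined by the noise and $\epsilon$. Both priors are arbitrary, $C_k$ depends only on $k$, and it is enough to measure the fit on a histogram. The scale and the iterated logarithm are optimal at every interior point of every log-concave family, and at large Poisson counts.

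## 1. Introduction

Consider an item with an unknown parameter $\theta\sim G$ and a response $y\sim f_\theta$. We know the family $f_\theta$, but not the prior $G$. Using many similar items, we fit a prior $\hat G$ and compute the posterior mean and variance as though $\hat G$ were correct. The data can tell us whether the marginal $f_{\hat G}$ is close to $f_G$. How much does that say about the numbers we report?

This question underlies the second order calibration method of Muralidharan and Najmi (2015). Their Theorem 1 treats estimators whose denominators are kept above a threshold. It bounds the error by a multiple of the error in the marginal, plus a bias that vanishes with the threshold. Both the multiple and the bias depend on $G$, and the multiple diverges as the threshold shrinks. For continuous families, the bound also needs the errors in $f_{\hat G}'$ and $f_{\hat G}''$, which a goodness-of-fit check does not measure.

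We keep their two classes of noise distributions and improve the theorem in three ways.

#### Arbitrary Priors

Our constants depend only on the order of the cumulant. They do not depend on the family or on either prior, and we assume nothing about the supports, tails or moments of the priors. The best earlier bounds that we know of treat normal or Poisson noise only, and they need a tail condition or leave a regularization bias.

#### Histograms Instead of Derivatives

The fit enters only through a Hellinger distance, which can be computed after grouping the responses into sufficiently narrow cells. A held-out histogram therefore gives a finite-sample error bound that is valid whatever the true prior is.

#### Sharpness

For each log-concave family and each interior point, we construct two priors whose posterior cumulants near that point differ by as much as the bound allows, up to a constant.

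#### Worries and Limitations

A fitted marginal that is far too small somewhere can ruin the plug-in estimator. We either clip the estimator or pay an explicit term for this, and Section 4 shows that some such step is needed. We prove sharpness only for log-concave families and large Poisson counts. Restricted classes of priors can admit smaller bounds. Finally, we have not tried to make the constants numerically small.

Section 2 reviews earlier work. Section 3 defines the scale, the fit check and the estimators. Section 4 states the theorems, and Section 5 applies them to standard families. Appendix A contains the proofs.

## 2. Related work

In this section, $\epsilon$ is the Hellinger distance between the marginals and $\ell=\log(1/\epsilon)$.

### 2.1 Regularized Rules

Robbins (1956) expressed posterior means through the marginal, and Zhang (1997) stabilized the normal formula by keeping its denominator above a threshold $\varrho$. For normal means, Jiang and Zhang (2009) bound the squared distance between two such rules by a constant times $\epsilon^2\max\{\log^3(1/\varrho),\ell\}$. Saha and Guntuboyina (2020) extend this to several dimensions, and Shen and Wu (2022) give a Poisson counterpart. Comparing with the true Bayes rule adds a bias that depends on the tails of $G$.

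### 2.2 Unregularized Rules

The closest work is by Chen and Wu (2026). For normal means, they bound the squared error by a constant times $\epsilon^2\ell/\log\ell$ when both priors have bounded support. When both have tails of order $\exp(-c|\theta|^\alpha)$ with $\alpha\le2$, their bound is $\epsilon^2\ell^{2/\alpha}(\log\ell)^2$. They also show that moment conditions alone cannot give a nearly linear bound for the unregularized rule.

Kang, Polyanskiy and Teh (2026) treat the $k$th posterior moment and obtain $\epsilon^2\ell^k(\log\ell)^{2k}$ for normal noise and subgaussian priors. They also find the optimal Poisson rates for bounded and subexponential priors, extending results on the mean such as those of Jana, Polyanskiy and Wu (2022). In a different direction, Ignatiadis and Wager (2022) turn confidence sets for the marginal into intervals for posterior quantities by numerical optimization.

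### 2.3 Why not approximate by polynomials?

Like Chen and Wu, we reduce the problem to a weighted Bernstein inequality for the difference of two Laplace transforms. They approximate that difference by one polynomial on the whole line, which uses both the normal noise and the tails of the priors. We work on short blocks instead. A block with much less mass than its neighborhood can be discarded. On every other block, log-convexity supplies the regularity we need.

Our local inequality adapts the classical subharmonicity and sampling arguments of Plancherel and Pólya (1937) and Logvinenko and Sereda (1974). The lower bound is modeled on the logarithmic Markov–Bernstein factor for the weight $e^{-|x|}$ (Nevai and Totik, 1986).

## 3. The Proposed Method

We consider two kinds of noise. The first is $y\sim\mathrm{Poisson}(N\theta)$, with $N$ known. Here we exclude the point mass at zero as a prior, so that posteriors are always defined. The second is a continuous natural exponential family,
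$$f_\theta(y)=f_0(y)e^{\theta y-\psi(\theta)},$$
where $f_0$ is continuous at almost every point where it is positive. A prior is then any distribution on the natural parameter space.

Let $f_G=\int f_\theta\,dG$. Let $\kappa_k(y)$ and $\hat\kappa_k(y)$ be the $k$th cumulants of $\theta\mid y$ under $G$ and $\hat G$, so $k=1$ gives the mean and $k=2$ the variance. As in Muralidharan and Najmi (2015), errors are measured in the norm $\|u\|=(\int u^2f_G)^{1/2}$. For Poisson noise, integrals over the response are sums.

### 3.1 In a Nutshell

Fix a tolerance $0<\epsilon\le e^{-10}$, and put $\ell=\log(1/\epsilon)$. Given any fitted prior, we take three steps:

1. Compute a scale $\Lambda(y)$ and a rough estimate $a(y)$ of $\theta$ from the noise model.
2. Measure the Hellinger distance between the marginals.
3. Report $\hat\kappa_k$, clipped if it is implausibly large on the scale $\Lambda^k$.

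### 3.2 Step 1: Finding the scale

For Poisson noise, set
$$\Lambda(y)=\frac{\sqrt{\ell(y+\ell)}}{N},\qquad a(y)=\frac yN.$$

For a continuous family, call a slope $a$ *admissible at $y$ with radius $r$* if $f_0>0$ on $(y-r,y+r)$ and
$$|\log f_0(x)-\log f_0(x')+a(x-x')|\le 1+\frac{\ell}{r}|x-x'| \tag{1}$$
for all $x,x'$ in that interval. Let $r(y)$ be the supremum of the radii that have an admissible slope, or zero if there are none. It is positive wherever $f_0$ is positive and continuous, so $\Omega=\{r>0\}$ has probability one. On $\Omega$, set
$$\Lambda(y)=\frac{\ell}{r(y)},$$
and let $a(y)$ be any measurable choice of a slope that is admissible with radius $r(y)/6$.

Lemma 1 implies that $a(y)\pm C\Lambda(y)$ is a confidence interval for $\theta$ with coverage at least $1-\epsilon^2$. Thus $\Lambda$ describes how well a single response locates $\theta$.

### 3.3 Step 2: Checking the fit

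The Hellinger distance $h$ is given by
$$h^2=\int\big(\sqrt{f_G}-\sqrt{f_{\hat G}}\big)^2 .$$
For continuous families, a smaller quantity will do. Call a countable partition of $\Omega$ into intervals *fine* if each cell $B$ satisfies
$$|B|\le\frac{c_0}{\Lambda(y)\log\ell}\qquad\text{for all }y\in B,$$
where $c_0$ is the absolute constant of Lemma 3. The *histogram distance* is the Hellinger distance between the two sequences of cell probabilities. The probability integral transform under $f_{\hat G}$ is monotone, so this distance measures the non-uniformity of a histogram of $p$-values. That is the diagnostic Muralidharan and Najmi recommend.

### 3.4 Step 3: Clipping if necessary

Put $a_1=a$, and $a_k=0$ for $k\ge2$. Let $\tilde\kappa_k(y)$ be the point nearest to $\hat\kappa_k(y)$ in the interval $a_k(y)\pm B_k\Lambda(y)^k$. Here $B_k$ is a sufficiently large constant that depends only on $k$. This is a limited translation rule in the spirit of Efron and Morris (1971).

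## 4. Theoretical Support

Our main result covers both the clipped and the unmodified estimator. Write $\log_+x=\max(\log x,0)$.

**Theorem 1.** *Let $f_\theta$ be Poisson or a continuous natural exponential family. For any priors $G,\hat G$, any $k\ge1$ and any $0<\epsilon\le e^{-10}$,*
$$\left\|\frac{\tilde\kappa_k-\kappa_k}{\Lambda^k}\right\|\le C_k(h+\epsilon)(\log\ell)^k. \tag{2}$$
*The unmodified estimator satisfies*
$$\left\|\frac{\hat\kappa_k-\kappa_k}{\Lambda^k}\right\|\le C_k(h+\epsilon)(\log\ell)^k+\frac{C_k}{\ell^k}\left\|\log_+^k\frac{\epsilon^2f_G}{f_{\hat G}}\right\| \tag{3}$$
*and*
$$\left(\int\Big(\frac{\hat\kappa_k-\kappa_k}{\Lambda^k}\Big)^2\min(f_G,f_{\hat G})\right)^{1/2}\le C_k(h+\epsilon)(\log\ell)^k. \tag{4}$$
*The constant $C_k$ depends only on $k$. For continuous families, $h$ can be replaced by the histogram distance of any fine partition.*

When $h$ is small, we can take $\epsilon=h$. We can also hold $\epsilon$ fixed and average the squared bounds over a random $\hat G$, over offsets $N$, or over calibration bins.

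The last term in (3) involves only responses whose probability is underestimated by a factor greater than $\epsilon^{-2}$. It is at most $C_k\epsilon\,\ell^{-k}(\int f_G^2/f_{\hat G})^{1/2}$, so a bounded $\chi^2$ divergence makes clipping unnecessary. The term cannot simply be dropped. For normal noise, take $\hat G=\delta_0$ and $G=(1-\epsilon^2)\delta_0+\epsilon^2\delta_M$. Then $h\le\sqrt2\,\epsilon$, but $\|\hat\kappa_1-\kappa_1\|\to\infty$ as $M\to\infty$.

We use Hellinger distance where the earlier theorem used $f_G$-weighted norms of $f_G-f_{\hat G}$ and its derivatives. Those norms cannot give a prior-free bound. In the normal model, averaging a pair of priors over many distant translates makes them arbitrarily small and leaves the error essentially unchanged.

The next result shows that the scale and the factor $(\log\ell)^k$ are the right ones.

**Theorem 2.** *For each $k\ge1$ there are $c_k,\epsilon_k>0$ with the following property. Let $f_0$ be log-concave, let $y_0$ be interior to its support, and let $\epsilon\le\epsilon_k$. Put $J=\{y:|y-y_0|\le200/\Lambda(y_0)\}$. Then there are finitely supported priors with $h\le\epsilon$ and $\frac14\le dG/d\hat G\le4$ for which*
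$$\left\|\mathbf 1_J\,\frac{\hat\kappa_k-\kappa_k}{\Lambda^k}\right\|\ge c_k\,\epsilon(\log\ell)^k. \tag{5}$$
*For Poisson noise the same holds, with $J=\{y:|y-y_0|\le\sqrt{y_0}\}$, once $y_0$ is large enough in terms of $k$ and $\epsilon$.*

The last term of (3) vanishes for these priors. Moreover, either one could be the truth when $\hat G$ fits to within $\epsilon$. By the triangle inequality, no other rule based on $\hat G$ can improve the order of (2).

Theorem 1 has two quick consequences. The first makes its right side observable.

**Corollary 1.** *Choose $m$ cells of a fine partition, or $m$ Poisson counts, with total probability at least $1-\epsilon^2$ under $f_{\hat G}$. Merge everything else into one more cell. Draw $n$ independent held-out responses from $f_G$, and let $\hat h$ be the Hellinger distance between their cell frequencies and the fitted cell probabilities. For every $G$, with probability at least $1-\alpha$,*
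$$\left\|\frac{\tilde\kappa_k-\kappa_k}{\Lambda^k}\right\|\le C_k\Big(\hat h+\sqrt{\frac{m}{n\alpha}}+\epsilon\Big)(\log\ell)^k.$$

The second covers families with several parameters.

**Corollary 2.** *Let $f_\theta(y)=f_0(y)e^{\theta\cdot y-\psi(\theta)}$ on $\mathbb R^d$, where $f_0$ is positive and continuous on an open set and zero elsewhere. Fix a unit vector $u$, and let $\Lambda(y)$ be the scale of the function $s\mapsto f_0(y+su)$ at $s=0$. Then (3) and (4) hold for the posterior cumulants of $u\cdot\theta$, with $h$ the Hellinger distance on $\mathbb R^d$. The constant depends only on $k$.*

## 5. Results for Standard Families

The scale is usually easy to find. A radius $r$ has an admissible slope if $r^2|(\log f_0)''|\le\ell$ throughout the interval. Conversely, (1) forces
$$|\log f_0(y+x)+\log f_0(y-x)-2\log f_0(y)|\le2+2\ell|x|/r\qquad(|x|<r). \tag{6}$$
These facts, or (1) directly, give the following values up to absolute constants.

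| Family | $f_0(y)$, up to a tilt | $\Lambda(y)$ |
|---|---|---|
| Normal | $e^{-y^2/2}$ | $\sqrt\ell$ |
| Gamma, shape $s$ | $y^{s-1}$, $y>0$ | $(\ell+\sqrt{s\ell})/y$ |
| Inverse Gaussian, shape $s$ | $y^{-3/2}e^{-s/(2y)}$, $y>0$ | $\ell/y+\sqrt{s\ell/y^3}$ |
| Truncated exponential | $1$, $0<y<1$ | $\ell/\min(y,1-y)$ |
| Tilted Laplace | $e^{-\lvert y\rvert}$ | $\ell/(\ell+\lvert y\rvert)$ |

Theorem 2 applies to all of these except the inverse Gaussian and the gamma with $s<1$. In the examples below, suppose $h\le\epsilon$.

### 5.1 Poisson noise

This is the click model that motivated second order calibration. For any two priors, the clipped posterior mean and variance satisfy
$$\left\|\frac{\tilde\kappa_1-\kappa_1}{\sqrt{y+\ell}}\right\|\le\frac{C\epsilon\sqrt\ell\,\log\ell}{N},\qquad\left\|\frac{\tilde\kappa_2-\kappa_2}{y+\ell}\right\|\le\frac{C\epsilon\,\ell(\log\ell)^2}{N^2},$$
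with an absolute constant $C$.

### 5.2 Gamma noise

Here $-\theta$ is the rate, and
$$\|y^k(\tilde\kappa_k-\kappa_k)\|\le C_k\,\epsilon\,\big[(\ell+\sqrt{s\ell})\log\ell\big]^k.$$
This is sharp uniformly over $s\ge1$. The bound changes from exponential to normal behavior when the shape is of order $\ell$.

### 5.3 Normal noise

The squared error of the clipped estimator is at most $C_k\epsilon^2\ell^k(\log\ell)^{2k}$ for all priors. Chen and Wu (2026) and Kang, Polyanskiy and Teh (2026) obtain this order for subgaussian priors. Appendix A.4 shows that, for a suitable $y_0$, the priors of Theorem 2 satisfy $\mathrm E\,e^{\theta^2/2}\le3$. So the iterated logarithm is needed even in that class.

## 6. Summary

The Hellinger fit of the marginal controls every posterior cumulant under Poisson or continuous exponential family noise. The bound holds for all pairs of priors, has a constant that depends only on the order of the cumulant, and can be checked with a histogram. For log-concave families and large Poisson counts, only that constant can be improved.

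## Appendix A. Proofs

Write $H=\hat G$, $f=f_G+f_H$ and $\tau=1/(\ell\log\ell)$. Since $\ell\ge10$, we have $\tau<1/20$. Unless stated otherwise, constants $c,C$, and those implied by $\asymp$, depend at most on $k$. By rescaling $\theta$, we take $N=1$.

The proof of Theorem 1 uses only that $G$ and $H$ are nonzero positive measures of combined mass $2$. Corollary 2 will need this.

### A.1 Blocks and Posterior Moment Formulas

We divide the sample space into disjoint blocks $I=[x,x+\rho)$, with enlargements $I^*=[x-10\rho,x+10\rho]$. Each block has a number $a_I$, a function $b$, transforms $L_G,L_H$ and an operator $\mathcal D$.

*Continuous families.* The radius $r(y)$ is finite. Otherwise a limit $a$ of admissible slopes would make $f_0(x)e^{ax}$ bounded above and away from zero on $\mathbb R$, and no tilt of $f_0$ would be integrable. A slope admissible at $y$ with radius $r$ is admissible at $y'$ with any radius up to $r-|y-y'|$. So $r(\cdot)$ is 1-Lipschitz.

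The map $x\mapsto x+r(x)/20$ is therefore an increasing bijection of $\mathbb R$, and its fixed points are the complement of $\Omega$. In each component of $\Omega$, one two-sided orbit cuts the component into blocks with $\rho=r(x)/20$. We have $19\rho\le r\le21\rho$ on $I$, and $10\rho\le r\le30\rho$ on $I^*$. Let $a_I$ be admissible at $x$ with radius $11\rho$, and put
$$b(y)=f_0(y)e^{a_Iy},\qquad L_G(z)=\int e^{(\theta-a_I)z-\psi(\theta)}\,dG(\theta),\qquad\mathcal D=\frac d{dy}.$$
Since $f_G$ is integrable, $L_G$ is finite almost everywhere on $(x-11\rho,x+11\rho)$. By convexity it is finite throughout that interval. Applying (1) to the points $y$ and $y+\rho$, once with each slope, gives
$$\rho\,|a(y)-a_I|\le2+2\ell\qquad(y\in I). \tag{7}$$

*Poisson noise.* Let $y_1=\lceil K\ell(\log\ell)^2\rceil$, where $K\ge(80k)^2$ is fixed in Lemma 3. Call counts below $y_1$ *small*. Cut $[y_1,\infty)$ into consecutive blocks with $\rho=\lfloor\sqrt{\ell x}/10\rfloor$. Then $10\rho\le x/2$ and $\tau\rho\ge\sqrt K/20\ge4k$. Put $a_I=x$ and
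$$b(y)=\frac{x^y}{\Gamma(y+1)},\qquad L_G(z)=\int_{\theta>0}(\theta/x)^ze^{-\theta}\,dG(\theta),\qquad\mathcal Du(y)=x\{u(y+1)-u(y)\}.$$
The derivative of $\log\Gamma(y+1)$ lies between $\log y$ and $\log(y+1)$. Hence $|(\log b)'|\le22\rho/x\le\ell/\rho$ on $I^*$.

*Common properties.* Blocks whose enlargements contain a given point have comparable lengths. Since the blocks are disjoint, the enlargements have bounded overlap. We have $f_G=bL_G$ at the sample points of $I^*$, and
$$|\log b(y)-\log b(y')|\le1+\ell|y-y'|/\rho\qquad(y,y'\in I^*). \tag{8}$$
The function $L_G$ is the Laplace transform of a positive measure. It is therefore log-convex and analytic on the vertical strip over $I^*$, with $|L_G(z)|\le L_G(\operatorname{Re}z)$. For $y\in I$, we have $|a(y)-a_I|\le C\Lambda(y)$ and
$$m_j^G(y):=\mathrm E_G\big((\theta-a_I)^j\mid y\big)=\frac{\mathcal D^jL_G(y)}{L_G(y)}.$$
The same statements hold for $H$, so
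$$m_j^H-m_j^G=\frac{\mathcal D^j(L_H-L_G)-m_j^H\,(L_H-L_G)}{L_G}. \tag{9}$$

Finally, the $k$th cumulant is a polynomial in the first $k$ moments, homogeneous of degree $k$ when the $j$th moment has weight $j$. Suppose two laws have moments $m_j,m_j'$ about a common point, bounded by $CS^j$ for $j\le k$. Then their $k$th cumulants differ by at most
$$C\sum_{j=1}^kS^{k-j}|m_j-m_j'|. \tag{10}$$

### A.2 An Envelope for the Cumulants

**Lemma 1.** *Let $U(\theta,y)=\ell|\theta-a(y)|/(21\Lambda(y))$. There is an absolute constant $C_0$ such that $\int e^{U(\theta,y)}f_\theta(y)\,dy\le\epsilon^{-C_0}$ for every $\theta$.*

*Proof.* In the continuous case, take $y\in I$. Since $\ell/\Lambda(y)\le21\rho$, (7) gives $U\le\rho|\theta-a_I|+2+2\ell$. By (8),
$$e^{\rho|\theta-a_I|}f_\theta(y)\le e^{1+\ell}\{f_\theta(y-\rho)+f_\theta(y+\rho)\}.$$
Integrate over $I$ and sum over blocks. By bounded overlap, the integral in the lemma is at most $Ce^{3\ell}$.

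In the Poisson case, put $s=|\sqrt y-\sqrt\theta|$. Then $|\theta-y|\le s^2+2s\sqrt y$, so
$$21U\le s^2+2s\sqrt\ell\le2s^2+\ell.$$
Chernoff's bound and the inequality $y\log(y/\theta)-y+\theta\ge s^2$ give $\mathrm P_\theta(s\ge u)\le2e^{-u^2}$. Hence $\mathrm E_\theta e^U\le Ce^{\ell}$. ∎

Define
$$W_H(y)=\mathrm E_H(e^U\mid y),\qquad T_H=1+\ell^{-1}\log W_H,$$
and define $W_G,T_G$ in the same way. Lemma 1 gives
$$\int W_Hf_H\le2\epsilon^{-C_0}. \tag{11}$$
By Markov's inequality, $U$ exceeds $\log W_H+u$ with posterior probability at most $e^{-u}$. Consequently, for $j\le k$,
$$\mathrm E_H\big(|\theta-a(y)|^j\mid y\big)\le C(\Lambda T_H)^j,\qquad|\hat\kappa_k-a_k|\le C(\Lambda T_H)^k. \tag{12}$$
The analogues of (11) and (12) hold for $G$.

### A.3 Proof of Theorem 1

We begin with an inequality for analytic functions. We apply it on each block that has enough mass, and then use the envelope on what remains.

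**Lemma 2.** *Let $A\ge1$. Suppose $g$ is analytic near the strip $|\operatorname{Re}z|\le6$ and $|g|\le e^{A\ell}$ on it. Suppose $w$ is a positive measurable function on $[-6,6]$ with $w(0)=1$ and*
$$|\log w(s)-\log w(s')|\le A+A\ell|s-s'|.$$
*There are $\gamma\in(0,\frac12]$ and $C$, depending only on $A$, such that*
$$g^*(s)=\max_{z\in\mathbb C,\ |z-s|\le\tau}|g(z)|,\qquad g_*(s)=\min_{s'\in\mathbb R,\ |s'-s|\le\gamma\tau}|g(s')|$$
*satisfy*
$$\int_{-2}^2(g^*)^2w\le C\int_{-3}^3g_*^2\,w+Ce^{-A\ell}.$$

*Proof.* Constants in this proof depend on $A$. Put
$$\delta=e^{-A\ell},\qquad\tilde w(s)=w(s)e^{-10A\ell(|s|-2)_+},\qquad F=|g|^2\tilde w,\qquad X=\int_{-3}^3F.$$
Then $F(s)\le\delta$ for $3\le|s|\le5$. Also $|\log\tilde w(s)-\log\tilde w(s')|\le A+11A\ell|s-s'|$.

Fix $|s|\le4$ and $0<t\le2\tau$. On the upper half-disc with center $s$ and radius $1$, consider the subharmonic function
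$$\phi(z)=\log\big(|g(z)|^2\tilde w(s)+\delta\big).$$
On the arc, $\phi\le\log\delta+9A\ell$. On the diameter,
$$\phi(s+v)\le\log(F(s+v)+\delta)+A+11A\ell|v|.$$
Harmonic measure from $s+it$ gives the arc mass $(4/\pi)\arctan t\le2t$. On the diameter, its density is at most the half-plane kernel $P_t(v)=t/\{\pi(v^2+t^2)\}$. Our choice of $\tau$ ensures that $\ell t\le1$ and
$$\ell\int_{-1}^1|v|P_t(v)\,dv=\frac{\ell t}{\pi}\log(1+t^{-2})\le C.$$
So $\phi(s+it)$ is at most $C$ plus the harmonic-measure average of $\log(F+\delta)$, where we set $F=0$ on the arc. Jensen's inequality gives
$$|g(s+it)|^2\tilde w(s)\le C\delta+C\int_{-1}^1P_t(v)F(s+v)\,dv.$$
The lower half-disc gives the same bound at $s-it$. Integrating in $s$,
$$\int_{-4}^4|g(s\pm it)|^2\tilde w(s)\,ds\le C(X+\delta).$$

By the area mean value inequality, $g^*(s)^2$ is at most $(\pi\tau^2)^{-1}$ times the integral of $|g|^2$ over the disc of radius $2\tau$ about $s$. The weight $\tilde w$ changes by a bounded factor over distances up to $2\tau$. Fubini's theorem therefore gives
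$$\int_{-3}^3(g^*)^2\tilde w\le C(X+\delta). \tag{13}$$

Cauchy's estimate gives $|g'|\le2g^*(s)/\tau$ within distance $\tau/2$ of $s$. Thus $|g(s)|\le g_*(s)+2\gamma g^*(s)$, and (13) implies
$$X\le2\int_{-3}^3g_*^2\tilde w+8C\gamma^2(X+\delta).$$
Choose $\gamma$ so that $8C\gamma^2\le1/2$, solve for $X$, and substitute into (13). This proves the lemma, because $\tilde w\le w$ with equality on $[-2,2]$. ∎

Call a block *heavy* if $\int_If\ge\epsilon^2\int_{I^*}f$, and *light* otherwise. On each block, put $L=L_G+L_H$ and
$$D(y)=\frac1{L(y)}\max_{|z-y|\le\tau\rho/2}|L_H(z)-L_G(z)|.$$
Let $h_I^2$ be the contribution of $I^*$ to $h^2$. For the histogram distance, this means the contribution of the cells contained in $I^*$. Bounded overlap gives $\sum_Ih_I^2\le Ch^2$.

**Lemma 3.** *If the absolute constant $c_0$ is small enough and $K$ is large enough, every heavy block satisfies*
$$\int_ID^2f\le Ch_I^2+C\epsilon^2\int_If.$$

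*Proof.* Let $M$ be the maximum of $L$ on $[x-8\rho,x+8\rho]$. By convexity it is attained at an endpoint, and $L\ge M$ beyond that endpoint. By (8),
$$\int_{I^*}f\ge\rho\,e^{-11\ell}b(x)M,\qquad\int_If\le\rho\,e^{2\ell}b(x)\sup_IL.$$
Since the block is heavy, $\sup_IL\ge e^{-15\ell}M$.

The convex function $\log L$ is thus at most $\log M$ on $[x-8\rho,x+8\rho]$, and at least $\log M-15\ell$ at a point within $\rho$ of the center. It follows that its oscillation on this interval is at most $C\ell$. Hence it is $(C\ell/\rho)$-Lipschitz on $[x-7\rho,x+7\rho]$, with $C$ absolute.

Together with (8), this shows that
$$g(s)=\frac{(L_H-L_G)(x+\rho s)}{L(x)},\qquad w(s)=\frac{(b/L)(x+\rho s)}{(b/L)(x)}$$
satisfy the hypotheses of Lemma 2 with an absolute $A$. It also shows that $f\ge e^{-C\ell}f(x)$ on $I$. After enlarging $A$, we have $\rho f(x)e^{-A\ell}\le\epsilon^2\int_If$. By Lemma 2, it now suffices to prove
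$$\int_ID^2f\le C\rho f(x)\int_{-2}^2(g^*)^2w,\qquad\rho f(x)\int_{-3}^3g_*^2w\le Ch_I^2. \tag{14}$$
We will use $(p-q)^2/(p+q)\le2(\sqrt p-\sqrt q)^2$.

For continuous families, the first inequality in (14) is a change of variables. For the full Hellinger distance, the second follows from $g_*\le|g|$.

For the histogram distance, take $c_0=\gamma/30$. A cell $B$ that meets $[x-3\rho,x+3\rho]$ then has length at most $\gamma\tau\rho$. It lies in $[x-4\rho,x+4\rho]$, and $L$ changes by a bounded factor on it. Let $\eta=\inf_B|L_H-L_G|$. If $\eta>0$, the difference has constant sign on $B$. So in all cases $\eta\int_Bb\le|\int_B(f_H-f_G)|$. The contribution of $B$ to $\rho f(x)\int g_*^2w$ is at most
$$\eta^2\int_B\frac bL\le C\,\frac{(\eta\int_Bb)^2}{\int_BbL}\le C\,\frac{\big(\int_B(f_H-f_G)\big)^2}{\int_Bf}.$$
Summing over cells proves (14).

For Poisson noise, choose $K$ so that also $\gamma\tau\rho\ge1$. Let $y$ be an integer and let $x+\rho s\in[y,y+1]$. Then
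$$D(y)L(y)\le L(x)g^*(s),\qquad L(x)g_*(s)\le|L_H(y)-L_G(y)|.$$
Since $\rho\ge\ell$, the weight $b/L$ changes by a bounded factor on each unit interval in $[x-3\rho,x+3\rho]$. Integrating over these intervals and summing gives both parts of (14). ∎

**The exceptional set.** Let $\mathcal E$ be the union of the light blocks and the two sets
$$\{|f_H-f_G|>f/2\},\qquad\{\max(W_G,W_H)>\epsilon^{-C_0-2}\}.$$
The light blocks have total $f$-mass at most $C\epsilon^2$, by bounded overlap. Summing Lemma 3 gives
$$\sum_{I\text{ heavy}}\int_ID^2f\le C(h^2+\epsilon^2). \tag{15}$$
Since $D\ge|f_H-f_G|/f$, this also bounds the mass of the first set within the heavy blocks. Among small Poisson counts, that set has mass at most $8h^2$. Outside the first set, $f\le4\min(f_G,f_H)$, so (11) bounds the remaining mass of the second set by $C\epsilon^2$. Therefore
$$\int_{\mathcal E}f\le C(h^2+\epsilon^2). \tag{16}$$
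Off $\mathcal E$, we have $T_G,T_H\le C_0+3$. By (12), we can choose $B_k$ so that $\tilde\kappa_k=\hat\kappa_k$ there.

**Heavy blocks.** Let $y\in I\setminus\mathcal E$. By (12), $|m_j^G|$ and $|m_j^H|$ are at most $C\Lambda^j$. For $j\le k$, Cauchy's estimate gives
$$|\mathcal D^j(L_H-L_G)(y)|\le C(\Lambda\log\ell)^jD(y)L(y).$$
In the continuous case, this uses $1/(\tau\rho)\asymp\Lambda\log\ell$. In the Poisson case, a $j$th forward difference is bounded by the maximum of the $j$th derivative on $[y,y+j]$. We then use $j\le\tau\rho/4$ and $x/(\tau\rho)\asymp\Lambda\log\ell$.

Since $L_G(y)\ge L(y)/4$, (9) and (10) yield
$$|\hat\kappa_k-\kappa_k|\le C(\Lambda\log\ell)^kD. \tag{17}$$

**Small Poisson counts.** Let $y<y_1$ with $y\notin\mathcal E$. Put
$$S=y+\ell,\qquad\pi_j=(y+1)\cdots(y+j),\qquad\chi=(f_H-f_G)^2/f.$$
The raw posterior moments are $\mu_j^G=\pi_jf_G(y+j)/f_G(y)$, and likewise for $H$. Since $\Lambda\le S$, (12) bounds them by $CS^j$. Hence $\pi_jf(y+j)\le CS^jf(y)$. As in (9),
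$$\mu_j^H-\mu_j^G=\frac{\pi_j\,(f_H-f_G)(y+j)-\mu_j^H\,(f_H-f_G)(y)}{f_G(y)}.$$
Using $\pi_j\le CS^j$ and $f_G(y)\ge f(y)/4$, we get
$$(\mu_j^H-\mu_j^G)^2f(y)\le CS^{2j}\{\chi(y+j)+\chi(y)\}.$$
For small counts, $S\le C\Lambda\log\ell$. So (10) gives
$$(\hat\kappa_k-\kappa_k)^2f(y)\le C(\Lambda\log\ell)^{2k}\sum_{j=0}^k\chi(y+j).$$
Now $\sum_y\chi(y)\le2h^2$. Combining this with (15) and (17), we obtain, for both kinds of noise,
$$\int_{\mathcal E^c}\Big(\frac{\hat\kappa_k-\kappa_k}{\Lambda^k}\Big)^2f\le C(h^2+\epsilon^2)(\log\ell)^{2k}. \tag{18}$$

**The error on $\mathcal E$.** Let $q$ be any weight with $0<q\le f$. Then
$$\log W_H\le(C_0+4)\ell+\log_+\frac{\epsilon^{C_0+2}W_Hf_H}{q}+\log_+\frac{\epsilon^2q}{f_H}.$$
Apply $\log_+^{2k}u\le Cu$ and (11) to the middle term, and (16) to the constant term. This gives
$$\int_{\mathcal E}T_H^{2k}q\le C(h^2+\epsilon^2)+\frac C{\ell^{2k}}\int q\,\log_+^{2k}\frac{\epsilon^2q}{f_H}. \tag{19}$$
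The last integral vanishes when $q\le f_H$. The same statements hold with $G$ in place of $H$.

By (12),
$$|\tilde\kappa_k-\kappa_k|\le C\Lambda^kT_G^k,\qquad|\hat\kappa_k-\kappa_k|\le C\Lambda^k(T_G^k+T_H^k).$$
Taking $q=f_G$ in (19) and adding (18) proves (2) and (3). Taking $q=\min(f_G,f_H)$ proves (4). ∎

### A.4 Proof of Theorem 2

Throughout, $\epsilon$ is small in terms of $k$ only.

**Normalizing the family.** Translate so that $y_0=0$. By log-concavity, some tilt of $f_0$ is proportional to $e^{-Q}$, where $Q:\mathbb R\to[0,\infty]$ is convex and $Q(0)=0$. Tilting only shifts $\theta$. It changes neither $\Lambda$ nor differences of cumulants.

Let $R$ be the largest number such that $Q\le\ell$ on $(-R,R)$. Then $Q$ is $(2\ell/R)$-Lipschitz on $(-R/2,R/2)$, so $r(0)\ge R/2$. By (6), $Q(x)\le\ell$ for $|x|<r(0)/3$, so $r(0)\le3R$.

The claim is invariant under rescaling and reflecting $y$. We may therefore assume that $R=\ell/100$ and that $Q(x)>\ell$ for $x>R$. Convexity then gives
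$$Q\le100\ \text{ on }[-1,1],\qquad Q(x)\ge100x\ \text{ for }x>R.$$
We also have $100/3\le\Lambda(0)\le200$. Thus $[-1,1]\subset J$, and $\Lambda\asymp1$ on $[-1,1]$ because $r$ is 1-Lipschitz.

For $1\le\theta\le7$, we have $\int e^{\theta x-Q(x)}dx\le e^{7R}+1\le2\epsilon^{-0.07}$. Put
$$L(x)=e^x+e^{7x},\qquad Z=\int Le^{-Q}\le4\epsilon^{-0.07}.$$

**An oscillating exponential sum.** Let $n=\lfloor\ell/20\rfloor$ and
$$v(x)=\prod_{j=1}^n\Big(1+i\,\frac nj\sinh\frac x{2n}\Big).$$
This is a linear combination of exponentials with exponents in $[-\frac12,\frac12]$. The absolute values of its coefficients sum to at most $\prod_j(1+n/j)\le4^n$. From $|\sinh u|\le|u|e^{|u|}$ and Euler's product for $\sinh$,
$$|v(x)|^2\le e^{|x|}\prod_{j\ge1}\Big(1+\frac{x^2}{4j^2}\Big)\le e^{(1+\pi/2)|x|}\qquad(x\in\mathbb R). \tag{20}$$

For complex $|z|\le3/2$, we have $|(n/j)\sinh(z/2n)|\le0.8/j$. The logarithm of the $j$th factor is then $iz/(2j)+O(j^{-2})$. Hence
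$$v(z)=e^{i\omega z+\zeta(z)},\qquad\omega=\frac12\sum_{j=1}^n\frac1j\asymp\log\ell,$$
where $\zeta$ is analytic and bounded by an absolute constant. By Cauchy's estimate, the first $k$ derivatives of $\zeta$ are bounded on $[-1,1]$. On that interval,
$$(e^{2x}v/L)^{(k)}=(i\omega)^k\,e^{2x}v/L+O(\omega^{k-1}),\qquad|e^{2x}v/L|\ge c.$$
So either the real or the imaginary part of $e^{2x}v$, which we call $g$, satisfies
$$\int_{-1}^1\big((g/L)^{(k)}\big)^2\ge c(\log\ell)^{2k}. \tag{21}$$
By (20), we also have $\int_{\mathbb R}g^2/L\le\int_{\mathbb R}|v|^2e^{-3|x|}\le5$.

**The two priors.** Write $g=\sum_p\beta_pe^{\theta_px}$, with real $\beta_p$, exponents $\theta_p\in[\frac32,\frac52]$ and $\sum_p|\beta_p|\le4^n$. Put
$$t=\frac{\epsilon\sqrt Z}{10},\qquad L_\pm=L+t\sum_p(2|\beta_p|\pm\beta_p)e^{\theta_px},\qquad Z_\pm=\int L_\pm e^{-Q}.$$
Then $t16^n\le\epsilon^{0.8}$. Since $e^{\theta_px}\le L(x)$, we have $L\le L_\pm\le(1+3\epsilon^{0.8})L$.

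All coefficients of $L_\pm$ are nonnegative. So $L_+e^{-Q}/Z_+$ and $L_-e^{-Q}/Z_-$ are the marginals of finitely supported priors $G$ and $\hat G$. Corresponding coefficients differ by a factor of at most $3$, which gives $\frac14\le dG/d\hat G\le4$.

In any normed space, the normalizations of nonzero vectors $u,u'$ are at distance at most $2|u-u'|/|u|$. Applying this to $\sqrt{L_\pm e^{-Q}}$ gives
$$h^2\le\frac4Z\int\big(\sqrt{L_+}-\sqrt{L_-}\big)^2e^{-Q}\le\frac{4t^2}Z\int\frac{g^2}L\le\frac{\epsilon^2}5.$$

On $[-1,1]$, the functions $L_\pm/L-1$ and their first $k$ derivatives are $O(t4^n)$. Expanding the logarithms,
$$\kappa_k-\hat\kappa_k=\Big(\log\frac{L_+}{L_-}\Big)^{(k)}=2t\,(g/L)^{(k)}+O(t^216^n).$$
The remainder is $O(t\epsilon^{0.8})$, and $f_G\ge c/Z$ on $[-1,1]$. By (21),
$$\int_{-1}^1(\hat\kappa_k-\kappa_k)^2f_G\ge c\,\frac{t^2}Z(\log\ell)^{2k}\ge c'\epsilon^2(\log\ell)^{2k}.$$
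This proves (5) for log-concave families.

**Subgaussian priors.** For normal noise, our rescaling is $x=\lambda(y-y_0)$ with $\lambda=\sqrt{\ell/2}/100$. A term $e^{\theta x}$ of $L_\pm$ corresponds to an atom at $y_0+\lambda\theta$, with mass proportional to its coefficient times $e^{\lambda^2\theta^2/2}$. Take $y_0=-7\lambda$. The coefficients sum to at most $3$, the coefficient at $\theta=7$ is $1$, and $(7-\theta)^2+\theta^2\le49$ on $[1,7]$. These facts give the moment bound stated in Section 5.3.

**Poisson noise.** Take the two normal priors constructed at the point $0$, and move each atom $\vartheta$ to the Poisson mean $y_0+\sqrt{y_0}\,\vartheta$. Let $y_0\to\infty$ with $\epsilon$ fixed, and put $x=(y-y_0)/\sqrt{y_0}$.

By Stirling's formula, $\sqrt{y_0}$ times the Poisson mass function converges to the $\mathcal N(\vartheta,1)$ density, locally uniformly in $x$. By Scheffé's lemma, the corresponding step densities also converge in $L^1$. So the Hellinger distance converges to its normal value, which is less than $\epsilon$.

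The posterior weights of the finitely many atoms converge uniformly on $|x|\le1$. On that range, $y_0^{-k/2}(\hat\kappa_k-\kappa_k)$ therefore converges to its normal counterpart, and $\Lambda/\sqrt{y_0}\to\sqrt\ell$. The normal scale is of order $\sqrt\ell$, and the normal interval $J$ lies in $[-1,1]$. Hence (5) holds for all large $y_0$, after reducing $c_k$. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* Let $p_j$ and $\hat p_j$ be the true probabilities and observed frequencies of the $m+1$ cells. Then
$$\mathrm E\sum_j\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2\le\sum_{j:\,p_j>0}\frac{\mathrm E(\hat p_j-p_j)^2}{p_j}\le\frac mn.$$
Let $h'$ be the Hellinger distance between the true and fitted probabilities of these cells. By Markov's inequality and the triangle inequality, $h'\le\hat h+\sqrt{m/(n\alpha)}$ with probability at least $1-\alpha$.

The merged cell has fitted probability at most $\epsilon^2$ and true probability at most $(h'+\epsilon)^2$. Splitting it back into its original cells adds at most the sum of these two numbers to the squared distance. Now apply (2). ∎

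*Proof of Corollary 2.* On almost every line parallel to $u$, the integral $M$ of $f_G+f_H$ is finite. Ignore lines with $M=0$. On each remaining line, $f_G$ and $f_H$ are mixtures of the normalized tilts of $s\mapsto f_0(y+su)$, with mixing measures of combined mass $M$. The posterior of the tilt parameter is the posterior of $u\cdot\theta$.

Multiply both mixing measures by $2/M$ and apply the squared forms of (3) and (4). After scaling back, $h^2+\epsilon^2$ becomes the line integral of $(\sqrt{f_G}-\sqrt{f_H})^2$ plus $\epsilon^2M/2$. Integrating over the lines completes the proof. ∎
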